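\documentclass[journal, onecolumn, draftcls]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\pair}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dlog}{Dlog}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cmin}{C_{\text{min}}}
\newcommand{\gen}{\mathcal{L}}

\begin{document}

\title{Reverse Hypercontractivity for Classical-Quantum Channels and the Least Capacity of a Confusability Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
When the sphere packing bound is optimized over all classical-quantum channels with a given confusability graph, the rate at which it diverges is the Lov\'asz function of the graph or, for a fixed composition, Marton's function. We show that these functions give no upper bound at all on the least Holevo information of such a channel. Our tool is an entropic reverse hypercontractive inequality for product noise on the input of an arbitrary finite dimensional classical-quantum channel. Its constants depend neither on the dimension nor on the block length, and for uniform bits they are the optimal classical ones. We deduce that a channel which separates perfectly all pairs of sequences of length $n$ with one prescribed joint composition, symmetric and bounded away from zero, has Holevo information $\Omega(\log n)$. If the joint composition has a negative eigenvalue, this order is exact while the Lov\'asz function stays bounded. For R\'enyi capacities of any fixed order above one we obtain a much larger gap. In particular, there are graphs with $N$ vertices and Lov\'asz number at most $2+\varepsilon$ whose complements have entangled chromatic number and projective rank at least $N^{c(\varepsilon)/\log\log\log N}$.
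\end{abstract}

\section{Introduction}

The sphere packing bound for classical-quantum channels \cite{dalai-2013} gives a probabilistic meaning to the Lov\'asz function $\vartheta$ \cite{lovasz-1979}. Among all channels with a given confusability graph, the smallest rate at which the bound diverges is exactly $\vartheta$, in its logarithmic version. Dalai and Winter \cite{dalai-winter} extended the bound to constant composition codes and proved that Marton's function \cite{marton-1993} arises in the same way.

This rate is the limit, as $\rho\to\infty$, of the ratio $E_0(\rho)/\rho$ formed with Gallager's function. The same ratio is the Holevo capacity at $\rho=0$, and it is a R\'enyi capacity of order larger than one for $-1<\rho<0$. It is thus natural to ask what the graph imposes on the rest of the curve. For every $\rho>0$ the optimized ratio is at most $(1+1/\rho)\vartheta$, by the argument of \cite[Sec.~IV]{dalai-winter}. The least capacity compatible with a graph was considered by Duan and Winter \cite{duan-winter}, and it is bounded below by $\vartheta$. Recent work shows that $\vartheta$ does not tell the whole story in the quantum setting: it belongs to a continuum of R\'enyi points in the entanglement-assisted spectrum of graphs \cite{mghirbi-douglas}, and it can exceed the entanglement-assisted zero-error capacity \cite{theta-gap}. Our question is how far above $\vartheta$ the least capacity can be.

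For classical channels the gap is known to be unbounded. The least mutual information is then a graph entropy \cite{korner-1973}, and the theorem of Frankl and R\"odl \cite{frankl-rodl} makes it linear in $n$ for graphs defined by a single Hamming distance between sequences of length $n$. For distances $\delta n$ with $\delta>1/2$, these graphs have bounded $\vartheta$ (see \cite{kms-1998}). This argument cannot apply to non-commuting states, since the same graphs are represented by pure states in dimension $n+1$ \cite{briet-2015}.

In this paper, we first prove that the reverse hypercontractive inequality of Borell \cite{borell-1982}, and its extension to general product spaces \cite{mos-2013}, remain valid in entropic form in the presence of an arbitrary finite dimensional quantum system. Quantum reverse hypercontractivity was developed in \cite{bdr-2020} for noise that drives the whole system to a fixed state. Here the noise leaves the quantum system untouched, a situation in which the usual formulation of hypercontractivity by norms meets known obstructions \cite{bardet-rouze}.

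We then use the inequality to show that the least Holevo information for the above graphs grows as $\log n$. Hence the least capacity is not bounded by any function of $\vartheta$, and the least Holevo information is not bounded by any function of Marton's. We extend the lower bound to every symmetric joint composition with full support, which gives a quantum counterpart of the Frankl--R\"odl theorem. Finally, for each fixed $\rho\in(-1,0)$, we construct graphs with bounded $\vartheta$ for which the optimized ratio is within a factor $O(\log\log\log N)$ of its trivial upper bound $\log N$, where $N$ is the number of vertices.

\section{Definitions}
\label{sec:def}
Logarithms are natural and all Hilbert spaces are finite dimensional. A classical-quantum channel $S$ assigns a density operator $S_x$ to each $x$ in a finite set $\mathcal{X}$. We write $H(A)=-\Tr A\log A$ and $D(A\|B)=\Tr A(\log A-\log B)$. We recall that $D$ is jointly convex on pairs of positive definite operators, whether or not they have unit trace. For a distribution $P$ on $\mathcal{X}$, the Holevo information is
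\begin{equation*}
I(P,S)=H\Bigl(\sum_x P(x)S_x\Bigr)-\sum_x P(x)H(S_x)=\min_F\sum_x P(x)D(S_x\|F),
\end{equation*}
where $F$ runs over density operators. Gallager's function is
\begin{equation*}
E_0(\rho,P,S)=-\log\Tr\Bigl(\sum_x P(x)S_x^{\frac{1}{1+\rho}}\Bigr)^{1+\rho},\qquad \rho>-1.
\end{equation*}
We will use the standard inequality
\begin{equation}
I(P,S)\leq \frac{E_0(\rho,P,S)}{\rho},\qquad -1<\rho<0.
\label{eq:IleqE0}
\end{equation}
To see this, let $\alpha=1/(1+\rho)>1$ and take the density operator $F$ proportional to $(\sum_xP(x)S_x^\alpha)^{1/\alpha}$. The right hand side equals $\frac{1}{\alpha-1}\log\sum_xP(x)\Tr S_x^\alpha F^{1-\alpha}$. This is a R\'enyi divergence of order $\alpha$, and so it is at least $\sum_xP(x)D(S_x\|F)$.

Let $G$ be a graph on $\mathcal{X}$. We call $S$ \emph{compatible} with $G$ if $S_xS_y=0$ for all distinct non-adjacent $x$ and $y$. We define
\begin{align*}
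I(G,P)&=\inf_S I(P,S),\\
\Cmin(G)&=\inf_S\max_P I(P,S),\\
R_\rho(G)&=\inf_S\max_P\frac{E_0(\rho,P,S)}{\rho},\qquad \rho\neq 0,
\end{align*}
the infima being over compatible channels of any dimension. Marton's function and the Lov\'asz function are
\begin{equation*}
\vartheta(G,P)=\min_{\{u_x\},h}\sum_xP(x)\log\frac{1}{|\braket{u_x}{h}|^2},\qquad
\vartheta(G)=\min_{\{u_x\},h}\max_x\log\frac{1}{|\braket{u_x}{h}|^2}.
\end{equation*}
Here the handle $h$ and the $u_x$ are unit vectors, and the channel $\ket{u_x}\bra{u_x}$ is compatible with $G$. The usual Lov\'asz number is $e^{\vartheta(G)}$. Clearly $\vartheta(G,P)\leq\vartheta(G)$, and $\vartheta(G,P)\leq I(G,P)$ by \cite[Sec.~IV]{dalai-winter}.

For vectors $u_x$ that attain $\vartheta(G)$, every mixture of the states $\ket{u_x}\bra{u_x}$ has an eigenvalue at least $e^{-\vartheta(G)}$. Therefore
\begin{equation}
R_\rho(G)\leq\Bigl(1+\frac1\rho\Bigr)\vartheta(G),\qquad\rho>0.
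\label{eq:positive-rho}
\end{equation}

\section{Reverse Hypercontractivity for Classical-Quantum Channels}
Let $P$ be a distribution with full support on a finite alphabet $\mathcal{A}$. In this section the input set is $\mathcal{A}^n$, endowed with the product distribution $P^n$. The states $S_{\bm{x}}$ are arbitrary; they need not be tensor products. We abbreviate $I(P^n,S)$ as $I(S)$. For functions $f,g$ from $\mathcal{A}^n$ to the Hermitian operators, we set
\begin{equation*}
\pair{f}{g}=\sum_{\bm{x}}P^n(\bm{x})\Tr f_{\bm{x}}g_{\bm{x}}.
\end{equation*}
Logarithms and square roots of such functions are taken pointwise. Let $\EE_i$ denote the average over the $i$-th coordinate, and define the noise operator
\begin{equation*}
T_t=\prod_{i=1}^n\bigl(t\,\mathrm{id}+(1-t)\EE_i\bigr),\qquad 0<t<1.
\end{equation*}
It keeps each coordinate with probability $t$ and otherwise draws it again from $P$. The paper rests on the following inequality.

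\begin{theorem}
\label{th:rhc}
Let $S$ and $S'$ be channels on $\mathcal{A}^n$ with the same average state under $P^n$, and let $f$ take positive definite values on their output space. Then, for $0<t<1$,
\begin{equation}
\pair{S}{\log T_tf}\geq\pair{S'}{\log f}-\frac{\bigl(\theta\sqrt{I(S)}+\sqrt{I(S')}\bigr)^2}{1-\theta^2},
\label{eq:rhc}
\end{equation}
where $\theta=\sqrt t$. If $P$ is uniform on two symbols, the inequality holds with $\theta=t$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:rhc}.
\end{IEEEproof}

If all the operators commute, one can condition on the output symbol. Equation \eqref{eq:rhc} then follows from the classical inequalities of \cite{borell-1982} and \cite{mos-2013}, written in terms of divergences as in \cite{kamath-2015}. No such conditioning is possible for non-commuting states, but the theorem shows that the constants do not change.

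The form needed for graphs concerns the overlap $\Tr\sqrt{S_{\bm{x}}}\sqrt{S_{\bm{y}}}$. This quantity lies in $[0,1]$ and vanishes exactly when the two states are orthogonal.

\begin{theorem}
\label{th:overlap}
Let $0<t<1$ and let $Q$ be a distribution on $\mathcal{A}^2$ with both marginals $P$, such that $Q(a,b)\geq(1-t)P(a)P(b)$ for all $a,b$. Let $(\bm{X},\bm{Y})$ have distribution $Q^n$. Then every channel $S$ on $\mathcal{A}^n$ satisfies
\begin{equation}
\EE\Tr\sqrt{S_{\bm{X}}}\sqrt{S_{\bm{Y}}}\geq\exp\Bigl(-\frac{1+\theta}{1-\theta}\,I(S)\Bigr),
\label{eq:overlap}
\end{equation}
with $\theta$ as in Theorem \ref{th:rhc}.
\end{theorem}
\begin{IEEEproof}
By continuity we may assume that all states are positive definite. Write $Q=(1-t)P\times P+tQ'$, where $Q'$ is a distribution with both marginals $P$. We can generate $\bm{Y}$ by first applying the noise $T_t$ to $\bm{X}$, which gives a sequence $\bm{Z}$, and then applying the conditional distribution of $Q'$ to each coordinate of $\bm{Z}$. Define
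\begin{equation*}
f_{\bm{z}}=\EE\bigl[\sqrt{S_{\bm{Y}}}\,\big|\,\bm{Z}=\bm{z}\bigr],\qquad S'_{\bm{z}}=\EE\bigl[S_{\bm{Y}}\,\big|\,\bm{Z}=\bm{z}\bigr].
\end{equation*}
The left hand side of \eqref{eq:overlap} is $\langle\sqrt S,T_tf\rangle$, and $S'$ has the same average state as $S$. Let $\bar H$ and $\bar H'$ be the average entropies of the states of $S$ and $S'$, and put $I=I(S)$, $I'=I(S')$. By concavity of the entropy, $I-I'=\bar H'-\bar H\geq0$.

For a positive definite density operator $A$ and any $B>0$, the Golden--Thompson inequality and the Gibbs variational principle give
\begin{equation*}
\log\Tr\sqrt A\,B\geq\log\Tr e^{\frac12\log A+\log B}\geq\Tr A\log B+\tfrac12H(A).
\end{equation*}
By Jensen's inequality, then,
\begin{equation*}
\log\langle\sqrt S,T_tf\rangle\geq\pair{S}{\log T_tf}+\tfrac12\bar H.
\end{equation*}
Joint convexity gives $\EE D(S'_{\bm{Z}}\|f_{\bm{Z}})\leq\EE D(S_{\bm{Y}}\|\sqrt{S_{\bm{Y}}})=-\bar H/2$, that is,
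\begin{equation*}
\pair{S'}{\log f}\geq\tfrac12\bar H-\bar H'.
\end{equation*}
Joining these two estimates by Theorem \ref{th:rhc}, we obtain
\begin{equation*}
-\log\langle\sqrt S,T_tf\rangle\leq I-I'+\frac{(\theta\sqrt I+\sqrt{I'})^2}{1-\theta^2}=\frac{(\sqrt I+\theta\sqrt{I'})^2}{1-\theta^2}.
\end{equation*}
Since $I'\leq I$, the claim follows.
\end{IEEEproof}

We will mostly use the case in which $\bm{X}$ is a uniform binary sequence and $\bm{Y}$ is obtained by flipping each bit independently with probability $\delta\in(1/2,1)$. Then $\theta=t=2\delta-1$, and
\begin{equation}
\EE\Tr\sqrt{S_{\bm{X}}}\sqrt{S_{\bm{Y}}}\geq\exp\Bigl(-\frac{\delta}{1-\delta}\,I(S)\Bigr).
\label{eq:overlap-bits}
\end{equation}

\begin{remark}
The constant in \eqref{eq:overlap-bits} is optimal, as the classical example of \cite{morss-2006} shows. On input $\bm{x}\in\{\pm1\}^n$, let the output be uniform over the sequences in $\{\pm1\}^n$ whose inner product with $\bm{x}$ is at least $a\sqrt n$. Let first $n$ and then $a$ tend to infinity. By the central limit theorem, $I(S)\sim a^2/2$, while the logarithm of the left hand side of \eqref{eq:overlap-bits} is asymptotic to $-\frac{a^2}{1-t}+\frac{a^2}{2}=-\frac{\delta}{1-\delta}\frac{a^2}{2}$.
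\end{remark}

\begin{remark}
Let the $\Pi_{\bm{x}}$ be projectors of rank $\mu m$ in dimension $m$. The channel $\Pi_{\bm{x}}/(\mu m)$ has Holevo information at most $\log(1/\mu)$, and Theorem \ref{th:overlap} gives
\begin{equation*}
\frac1m\,\EE\Tr\Pi_{\bm{X}}\Pi_{\bm{Y}}\geq\mu^{2/(1-\theta)}.
\end{equation*}
For uniform bits and commuting projectors, this is the bound on correlated sets of measure $\mu$ found in \cite{morss-2006}.
\end{remark}

\section{Separation from Marton's function}
We now show that no bound like \eqref{eq:positive-rho} holds at $\rho=0$. For an even integer $d$, let $G_{n,d}$ be the graph on the binary sequences of length $n$ and even weight in which two sequences are non-adjacent exactly when their Hamming distance is $d$. We denote by $U$ the uniform distribution on the vertices of a graph.

\begin{theorem}
\label{th:hamming}
Fix a rational $\delta\in(1/2,1)$, and let $n\to\infty$ through values for which $d=\delta n$ is an even integer. Then
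\begin{equation*}
\vartheta(G_{n,d},U)\leq\vartheta(G_{n,d})\leq\log\frac{2\delta}{2\delta-1},
\end{equation*}
while
\begin{equation}
\frac{1-\delta}{\delta}\log n-O(1)\leq I(G_{n,d},U)\leq\Cmin(G_{n,d})\leq\frac{1}{2\delta}\log n+\log2.
\label{eq:hamming}
\end{equation}
The term $O(1)$ depends only on $\delta$.
\end{theorem}
\begin{IEEEproof}
For the upper bounds we use the known representation (see \cite{briet-2015})
\begin{equation*}
u_{\bm{x}}=\frac{1}{\sqrt{2d}}\bigl(\sqrt{2d-n},(-1)^{x_1},\ldots,(-1)^{x_n}\bigr).
\end{equation*}
Sequences at distance $d$ receive orthogonal vectors. Taking the first basis vector as the handle gives the bound on $\vartheta$. Every mixture of these states has one diagonal entry $1-\frac{1}{2\delta}$ and $n$ diagonal entries $\frac{1}{2\delta n}$. Its entropy is at most the entropy of its diagonal, which gives the last inequality in \eqref{eq:hamming}.

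For the lower bound, let $S$ be compatible with $G_{n,d}$. For $\bm{e}$ of even weight put
\begin{equation*}
k(\bm{e})=\EE\Tr\sqrt{S_{\bm{X}}}\sqrt{S_{\bm{X}+\bm{e}}}\geq 0,
\end{equation*}
where $\bm{X}$ is a uniform vertex and addition is modulo 2. The characters of the group of even weight sequences are $(-1)^{\sum_{i\in A}e_i}$, and since $A$ and its complement give the same character, we may take $|A|\leq n/2$. Expanding $\sqrt S$ in characters, we get
\begin{equation*}
k(\bm{e})=\sum_A c_A(-1)^{\sum_{i\in A}e_i},\qquad c_A\geq0,\quad\sum_Ac_A=1.
\end{equation*}
Let $\omega_j$ be the average of $(-1)^{e_1+\cdots+e_j}$ over the sequences of weight $d$. Compatibility implies $\sum_Ac_A\omega_{|A|}=0$.

Let $t=2\delta-1$ and $z=-t$. Let $\bm{E}$ have independent bits, each equal to one with probability $\delta$. Then
\begin{align}
2\,\EE\bigl[k(\bm{E});\ \bm{E}\text{ has even weight}\bigr]&=\sum_Ac_A\bigl(z^{|A|}+z^{n-|A|}\bigr)\nonumber\\
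&\leq\max_{j\leq n/2}|\omega_j-z^j|+t^{n/2}.
\label{eq:smooth}
\end{align}
Identify each vertex with its first $n-1$ bits. Given the first $n-1$ bits of $\bm{E}$, the last one makes the weight even with probability at least $1-\delta$. Applying \eqref{eq:overlap-bits} at length $n-1$, we find that the left hand side of \eqref{eq:smooth} is at least
\begin{equation*}
2(1-\delta)\exp\Bigl(-\frac{\delta}{1-\delta}I(U,S)\Bigr).
\end{equation*}
It is therefore enough to prove that the maximum in \eqref{eq:smooth} is $O(1/n)$.

Sequences of weight $d$ satisfy $\sum_i(-1)^{e_i}=zn$. Multiplying by $(-1)^{e_1+\cdots+e_j}$ and averaging gives $zn\,\omega_j=(n-j)\omega_{j+1}+j\omega_{j-1}$. Thus the differences $\epsilon_j=\omega_j-z^j$ satisfy $\epsilon_0=\epsilon_1=0$ and
\begin{equation*}
(n-j)\epsilon_{j+1}=zn\,\epsilon_j-j\epsilon_{j-1}-jz^{j-1}(1-z^2).
\end{equation*}
The last term is at most 2 in absolute value, since $jt^{j-1}(1-t)\leq1$. Put $\gamma=(1-t)/4$. If $j\leq\gamma n$ and $|\epsilon_j|,|\epsilon_{j-1}|\leq1/(\gamma n)$, then
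\begin{equation*}
(1-\gamma)|\epsilon_{j+1}|\leq\frac{t+\gamma}{\gamma n}+\frac2n=\frac{1-\gamma}{\gamma n}.
\end{equation*}
By induction, $|\epsilon_j|\leq1/(\gamma n)$ for all $j\leq\gamma n$.

Now let $\gamma n<j\leq n/2$, and let $p\geq1/(n+1)$ be the probability that $\bm{E}$ has weight $d$. The coefficient of $\zeta^d$ in
\begin{equation*}
(1-\delta-\delta\zeta)^j(1-\delta+\delta\zeta)^{n-j}
\end{equation*}
is $p\,\omega_j$. On the unit circle this polynomial has modulus at most $|(1-\delta)^2-\delta^2\zeta^2|^j$. Hence $|\omega_j|\leq(n+1)(\delta^2+(1-\delta)^2)^j$. In this range both $\omega_j$ and $z^j$ are exponentially small in $n$, which completes the proof.
\end{IEEEproof}

For $\delta$ near $1/2$, both coefficients of $\log n$ in \eqref{eq:hamming} are near one. In that regime, mixed states of arbitrary dimension can improve only slightly on the pure states $u_{\bm{x}}$. Taking instead $\delta$ near one gives the following.

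\begin{corollary}
For every $\varepsilon>0$ there are graphs with $\vartheta(G)\leq\log(2+\varepsilon)$ for which $I(G,U)$, and hence $\Cmin(G)$, is arbitrarily large.
\end{corollary}

One cannot take $\varepsilon=0$. If $\vartheta(G)\leq\log2$, then the complement of $G$ is bipartite, and $\Cmin(G)\leq\log2$.

\section{General Compositions and Negative Values of $\rho$}
\subsection{A Prescribed Joint Composition}
The logarithmic lower bound is not special to the Hamming distance. Let $|\mathcal{A}|\geq2$, and let $Q$ be a symmetric distribution on $\mathcal{A}^2$ with positive entries and marginal $P$. Consider symmetric joint compositions $Q_n\to Q$, with marginals $P_n$, along an infinite set of block lengths $n$. Let $G_n$ be the graph on the sequences of composition $P_n$ in which two sequences are non-adjacent exactly when their joint composition is $Q_n$.

\begin{theorem}
\label{th:types}
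Under these assumptions, let $t=1-\min_{a,b}Q(a,b)/(P(a)P(b))$. Then
\begin{equation}
\liminf_{n\to\infty}\frac{I(G_n,U)}{\log n}\geq\frac12\cdot\frac{1-\sqrt t}{1+\sqrt t}>0.
\label{eq:types}
\end{equation}
If the matrix $Q$ has a negative eigenvalue, then also $\vartheta(G_n)=O(1)$ and $\Cmin(G_n)\leq\log(n+1)$ for large $n$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:types}.
\end{IEEEproof}

When $Q$ has a negative eigenvalue, the same graphs thus show three different scales. Marton's function is bounded, the least Holevo information is $\Theta(\log n)$, and the least information of a channel with commuting states is $\Theta(n)$ by \cite{frankl-rodl}.

\subsection{A Larger Gap for Negative $\rho$}
In terms of the number $N$ of vertices, the lower bounds above are of order $\log\log N$. By \eqref{eq:IleqE0} they also hold for $R_\rho$ when $-1<\rho<0$, but in that range much more is true.

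\begin{theorem}
\label{th:negative}
For every $\varepsilon>0$ there is a sequence of graphs $G$, with $N\to\infty$ vertices and $\vartheta(G)\leq\log(2+\varepsilon)$, with the following property. For each $\rho\in(-1,0)$ there is a $c=c(\varepsilon,\rho)>0$ such that, for all large $N$ in the sequence,
\begin{equation*}
R_\rho(G)\geq c\,\frac{\log N}{\log\log\log N}.
\end{equation*}
\end{theorem}

The construction forces approximate orthogonality on many pairs for which the graph does not require it. This is done through the next lemma, a weighted version of the rank argument of Haemers \cite{haemers-1979}.

\begin{lemma}
\label{lem:matching}
Let $-1<\rho<0$, and suppose that $E_0(\rho,P,S)/\rho\leq K$ for all $P$. Let $x_1,\ldots,x_q$ and $y_1,\ldots,y_q$ be inputs such that $S_{x_i}S_{y_j}=0$ whenever $i\neq j$. Then
\begin{equation*}
\frac1q\sum_{i=1}^q\Tr\sqrt{S_{x_i}}\sqrt{S_{y_i}}\leq\Bigl(\frac{e^K}{q}\Bigr)^{|\rho|}.
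\end{equation*}
\end{lemma}
\begin{IEEEproof}
Put $p=1+\rho$ and $\alpha=1/p$, and write $\|A\|_p^p=\Tr|A|^p$. Form the block rows
\begin{equation*}
\Psi=\bigl(S_{x_1}^{\alpha/2},\ldots,S_{x_q}^{\alpha/2}\bigr),\qquad\Phi=\bigl(S_{y_1}^{\alpha/2},\ldots,S_{y_q}^{\alpha/2}\bigr).
\end{equation*}
Applying the hypothesis to the empirical distribution of the $x_i$, we get
\begin{equation*}
\|\Psi\|_{2p}^{2p}=\Tr\Bigl(\sum_iS_{x_i}^\alpha\Bigr)^p\leq q^pe^{|\rho|K},
\end{equation*}
and the same bound holds for $\Phi$. The matrix $\Psi^\dagger\Phi$ is block diagonal. H\"older's inequality for singular values, which is valid for all positive exponents, therefore gives
\begin{equation*}
\sum_i\bigl\|S_{x_i}^{\alpha/2}S_{y_i}^{\alpha/2}\bigr\|_p^p=\|\Psi^\dagger\Phi\|_p^p\leq\|\Psi\|_{2p}^p\|\Phi\|_{2p}^p\leq q^pe^{|\rho|K}.
\end{equation*}
Since $2\alpha\geq1$, the Araki--Lieb--Thirring inequality \cite{araki-1990} gives, for $A,B\geq0$,
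\begin{equation*}
\Tr\sqrt A\sqrt B\leq\Tr\bigl(A^{\alpha/2}B^\alpha A^{\alpha/2}\bigr)^{1/(2\alpha)}=\bigl\|A^{\alpha/2}B^{\alpha/2}\bigr\|_p^p.
\end{equation*}
We apply this to each term of the sum and divide by $q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:negative}]
Fix an integer $L\geq5$ with $(2L+1)/(L-4)\leq2+\varepsilon$. We construct one graph for each integer $r\geq1$. Let $\phi_0=0$, $\phi_1=1$, $\phi_2=1,\ldots$ be the Fibonacci numbers, and set
\begin{equation*}
m_j=2^{\phi_j},\qquad M=m_1\cdots m_r,\qquad b_j=\frac{M}{m_1\cdots m_j}.
\end{equation*}
Every integer in $[0,M)$ can be written as $\sum_{j=1}^ra_jb_j$ with integers $0\leq a_j<m_j$. Using $\phi_1+\cdots+\phi_{j-1}=\phi_{j+1}-1$, we have
\begin{equation}
\sum_{j=1}^r\sum_{a=0}^{m_j-1}2ab_j\leq\sum_{j=1}^rm_j^2b_j=M\sum_{j=1}^r2^{1-\phi_{j-1}}\leq5M.
\label{eq:budget}
\end{equation}

Let $n=LM$, $d_0=n-2M$ and $q=2^n$. Choose distinct elements $\lambda_0,\ldots,\lambda_{M-1}$ of the field $\mathbb{F}_q$, and define linear forms on $\mathbb{F}_q^2$ by $\ell_a(s,s')=s'-\lambda_as$. The vertices of $G$ are the pairs $(\bm{v},\bm{w})$ with $\bm{v}\in\{\pm1\}^n$ and $\bm{w}=(w_1,\ldots,w_r)\in(\mathbb{F}_q^2)^r$. With mutually orthonormal vectors $h$, $e_i$ and $g_{j,a,s}$, where $s\in\mathbb{F}_q$, define
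\begin{equation*}
\psi_{\bm{v},\bm{w}}=\sqrt{2d_0-n}\;h+\sum_{i=1}^nv_ie_i+\sum_{j=1}^r\sum_{a=0}^{m_j-1}\sqrt{2ab_j}\;g_{j,a,\ell_a(w_j)}.
\end{equation*}
Two vertices are declared non-adjacent exactly when their vectors are orthogonal. We have $2d_0-n=(L-4)M$ and, by \eqref{eq:budget}, $\|\psi_{\bm{v},\bm{w}}\|^2\leq(2L+1)M$. The handle $h$ thus shows that $\vartheta(G)\leq\log(2+\varepsilon)$. Moreover $N=2^{(2r+1)n}$ and $r=\Theta(\log\log n)$, so that
\begin{equation}
n=\Theta\Bigl(\frac{\log N}{\log\log\log N}\Bigr).
\label{eq:size}
\end{equation}

Let $S$ be compatible with $G$, and put $K=\max_PE_0(\rho,P,S)/\rho$. Suppose that $\bm{v}$ and $\bm{v}'$ are at Hamming distance $d\in[d_0,d_0+M)$, and write $d-d_0=\sum_ja_jb_j$. For all $\bm{w}$ and $\bm{w}'$,
\begin{equation}
\braket{\psi_{\bm{v},\bm{w}}}{\psi_{\bm{v}',\bm{w}'}}=2(d_0-d)+2\sum_{(j,a):\,\ell_a(w_j-w_j')=0}ab_j.
\label{eq:inner}
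\end{equation}
Partition $(\mathbb{F}_q^2)^r$ into the affine lines with direction $((1,\lambda_{a_1}),\ldots,(1,\lambda_{a_r}))$. For distinct points $\bm{w},\bm{w}'$ of one line, $\ell_a(w_j-w'_j)=0$ if and only if $a=a_j$, and so \eqref{eq:inner} vanishes. Lemma \ref{lem:matching} therefore applies to the inputs $(\bm{v},\bm{w})$ and $(\bm{v}',\bm{w})$, as $\bm{w}$ runs over the $q$ points of a line. Averaging over the lines gives, for uniform $\bm{W}$,
\begin{equation}
\EE\Tr\sqrt{S_{\bm{v},\bm{W}}}\sqrt{S_{\bm{v}',\bm{W}}}\leq\bigl(e^K2^{-n}\bigr)^{|\rho|}.
\label{eq:closure}
\end{equation}

Now let $\bm{V}$ be uniform, and obtain $\bm{V}'$ from it by flipping each sign independently with probability $\delta=1-3/(2L)$. Their expected distance is $d_0+M/2$. By Hoeffding's inequality, the distance lies outside $[d_0,d_0+M)$ with probability at most $2e^{-n/(2L^2)}$. For every fixed $\bm{w}$, the channel $\bm{v}\mapsto S_{\bm{v},\bm{w}}$ has Holevo information at most $K$, by \eqref{eq:IleqE0}. Since $\delta/(1-\delta)\leq L$, equations \eqref{eq:overlap-bits} and \eqref{eq:closure} imply
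\begin{equation*}
e^{-LK}\leq\bigl(e^K2^{-n}\bigr)^{|\rho|}+2e^{-n/(2L^2)}.
\end{equation*}
One of the two terms on the right is at least $e^{-LK}/2$, and hence
\begin{equation*}
K\geq n\min\Bigl\{\frac{|\rho|\log2}{L+1},\frac{1}{2L^3}\Bigr\}-1.
\end{equation*}
Together with \eqref{eq:size}, this proves the theorem.
\end{IEEEproof}

\begin{remark}
The same proof with $r=1$, $m_1=M$ and $b_1=1$, for arbitrary $M$, gives $N=2^{3n}$ and replaces the bound in \eqref{eq:budget} by $M^2$. The resulting graphs have Lov\'asz number $O(\log N)$ and satisfy $R_\rho(G)=\Omega(\log N)$ for each fixed $\rho\in(-1,0)$.
\end{remark}

\subsection{Connection with the Entangled Chromatic Number}
The preceding bounds apply to two parameters of the complement $\bar G$ for which the Lov\'asz number $e^{\vartheta(G)}$ is the standard lower bound \cite{cubitt-2014}.

The entangled chromatic number $\chi_*(\bar G)$ is the least $m$ for which there are a density operator $\sigma$ and operators $\tau_x^1,\ldots,\tau_x^m\geq0$ with the following properties: $\sum_i\tau_x^i=\sigma$ for every $x$, and $\tau_x^i\tau_y^i=0$ for every $i$ and every edge $\{x,y\}$ of $\bar G$. The projective rank $\xi_f(\bar G)$ is the infimum of $m/s$ over the assignments of projectors $\Pi_x$ of rank $s$ in dimension $m$ that are orthogonal on the edges of $\bar G$. It is at most the orthogonal rank of $\bar G$.

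\begin{corollary}
For the graphs of Theorem \ref{th:hamming}, both $\chi_*(\bar G_{n,d})$ and $\xi_f(\bar G_{n,d})$ are $\Omega(n^{(1-\delta)/\delta})$. For the graphs of Theorem \ref{th:negative} and large $N$, both $\chi_*(\bar G)$ and $\xi_f(\bar G)$ are at least $N^{c/\log\log\log N}$, with $c=c(\varepsilon)>0$.
\end{corollary}
\begin{IEEEproof}
Suppose that a compatible channel satisfies $S_x\leq F$ for all $x$, and restrict the space to the support of $F$. Then $S_xF^{-1}S_x\leq S_x$, so $\Tr S_x^2F^{-1}\leq1$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\Bigl(\Tr\sqrt{\textstyle\sum_xP(x)S_x^2}\Bigr)^2\leq\Tr F\cdot\sum_xP(x)\Tr S_x^2F^{-1}\leq\Tr F.
\end{equation*}
Hence $\Cmin(G)\leq R_{-1/2}(G)\leq\log\Tr F$. For $\chi_*$ we take $S_x=\bigoplus_i\tau_x^i$ and $F=\bigoplus_i\sigma$. For $\xi_f$ we take $S_x=\Pi_x/s$ and $F=\mathds{1}/s$. The two theorems then give the claims.
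\end{IEEEproof}

Three quantitative questions are left open. We have not determined the exact coefficient of $\log n$ in \eqref{eq:hamming}. We do not know whether $\Cmin(G)$ can grow faster than $\log\log N$ when $\vartheta(G)$ is bounded. We also do not know whether the triple logarithm in Theorem \ref{th:negative} can be removed.

\appendices
\section{Proof of Theorem \ref{th:rhc}}
\label{app:rhc}
As in the classical argument of \cite{mos-2013}, we combine an inequality of Stroock--Varopoulos type with a modified logarithmic Sobolev inequality. The difference is that we never differentiate a norm of $f$. Instead, we let the channel and the function evolve under the same noise at different speeds, and we control the result by the joint convexity of $D$.

Replacing $S$ and $S'$ by their mixtures with the maximally mixed state, with the same small weight, preserves the equality of the average states. By continuity we may thus assume that all states are positive definite. Let $\sigma$ be the common average state.

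Let $\gen=\sum_i(\EE_i-\mathrm{id})$, so that $T_{e^{-u}}=e^{u\gen}$. Call $\{\bm{x},\bm{y}\}$ an edge if the two sequences differ in exactly one position $i$, and give it the weight $w(\bm{x},\bm{y})=P^n(\bm{x})P(y_i)$, which is symmetric. Then
\begin{equation}
P^n(\bm{x})(\gen f)_{\bm{x}}=\sum_{\bm{y}}w(\bm{x},\bm{y})(f_{\bm{y}}-f_{\bm{x}}),\qquad
\pair{\gen f}{g}=-\sum_{\{\bm{x},\bm{y}\}}w(\bm{x},\bm{y})\Tr(f_{\bm{y}}-f_{\bm{x}})(g_{\bm{y}}-g_{\bm{x}}),
\label{eq:dirichlet}
\end{equation}
where the sums run over edges. For a function $A$ with positive definite values we set $J(A)=-\pair{\gen A}{\log A}$. We write $\Dlog_B[C]$ for the derivative of $\log(B+rC)$ at $r=0$.

\begin{lemma}
\label{lem:sv}
For functions $A$ and $f$ with positive definite values, and for every real $\lambda$,
\begin{equation*}
\pair{A}{\Dlog_f[\gen f]}+\lambda\pair{\gen A}{\log f}\geq-\frac{(1+\lambda)^2}{4}J(A).
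\end{equation*}
\end{lemma}
\begin{IEEEproof}
Put $c=(1+\lambda)/2$ and fix an edge $\{\bm{x},\bm{y}\}$. Let $\Delta=A_{\bm{y}}-A_{\bm{x}}$ and $\Gamma=f_{\bm{y}}-f_{\bm{x}}$. For $s\in[0,1]$ let
\begin{equation*}
A(s)=A_{\bm{x}}+s\Delta,\qquad f(s)=f_{\bm{x}}+s\Gamma,\qquad a(s)=\log A(s),\qquad g(s)=\log f(s).
\end{equation*}
By joint convexity, $r\mapsto D(A(s)+rc\Delta\,\|\,f(s)+r\Gamma)$ is convex near $r=0$. Its second derivative at zero gives
\begin{equation*}
c^2\Tr\Delta\,a'(s)-2c\Tr\Delta\,g'(s)-\Tr A(s)g''(s)\geq0.
\end{equation*}
We integrate over $s\in[0,1]$, treating the last term by parts. The result is
\begin{multline*}
c^2\Tr\Delta(\log A_{\bm{y}}-\log A_{\bm{x}})+(1-2c)\Tr\Delta(\log f_{\bm{y}}-\log f_{\bm{x}})\\
+\Tr A_{\bm{x}}\Dlog_{f_{\bm{x}}}[f_{\bm{y}}-f_{\bm{x}}]+\Tr A_{\bm{y}}\Dlog_{f_{\bm{y}}}[f_{\bm{x}}-f_{\bm{y}}]\geq0.
\end{multline*}
Multiplying by $w(\bm{x},\bm{y})$, summing over the edges and using \eqref{eq:dirichlet}, we obtain
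\begin{equation*}
c^2J(A)+(2c-1)\pair{\gen A}{\log f}+\pair{A}{\Dlog_f[\gen f]}\geq0,
\end{equation*}
which is the claim.
\end{IEEEproof}

When $A$ is the constant function $\sigma$, the lemma shows that, for every $g$ with positive definite values,
\begin{equation}
u\mapsto\pair{\sigma}{\log e^{u\gen}g}\quad\text{is non-decreasing on }[0,\infty).
\label{eq:monotone}
\end{equation}

The second ingredient is an operator valued modified logarithmic Sobolev inequality. Inequalities of this kind are known \cite{chen-tropp}, \cite{gjl-2020}; we give a proof since we need the exact constants.

\begin{lemma}
\label{lem:mlsi}
Every channel $S$ on $\mathcal{A}^n$ with positive definite states satisfies $J(S)\geq\kappa I(S)$ with $\kappa=1$. If $P$ is uniform on two symbols, one can take $\kappa=2$.
\end{lemma}
\begin{IEEEproof}
Let $I_i=\pair{S}{\log S-\log\EE_iS}$, which is the average of $D(S\|\EE_iS)$. Let $J_i=\pair{S-\EE_iS}{\log S}$, so that $J(S)=\sum_iJ_i$. With $S^{(i)}=\EE_1\cdots\EE_iS$ and $S^{(0)}=S$, telescoping and joint convexity give
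\begin{equation*}
I(S)=\sum_i\EE\,D\bigl(S^{(i-1)}\big\|S^{(i)}\bigr)\leq\sum_iI_i.
\end{equation*}
Since $\pair{S-\EE_iS}{\log\EE_iS}=0$, we have $J_i=I_i+\EE\,D(\EE_iS\|S)\geq I_i$. This proves the first claim.

For uniform bits we show that $J_i\geq2I_i$. Fix all coordinates other than the $i$-th, write the two states as $B\pm\Delta$, and let
\begin{equation*}
\varphi(r)=\tfrac12D(B+r\Delta\|B)+\tfrac12D(B-r\Delta\|B).
\end{equation*}
The contributions of these two states to $I_i$ and $J_i$ are $\varphi(1)$ and $\varphi'(1)$ respectively. We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(r)=(m(r)+m(-r))/2$, where
\begin{equation*}
m(r)=\Tr\Delta\Dlog_{B+r\Delta}[\Delta]=\int_0^\infty\sum_k\frac{c_k(s)^2}{(1+rc_k(s))^2}\,ds.
\end{equation*}
Here the $c_k(s)\in(-1,1)$ are the eigenvalues of $(B+s\mathds{1})^{-1/2}\Delta(B+s\mathds{1})^{-1/2}$. The integrand is convex in $r\in[-1,1]$. Thus $\varphi''$ is even and convex, and so it is non-decreasing on $[0,1]$. It follows that $\varphi'(r)\leq r\varphi'(1)$ on $[0,1]$, and integration gives $\varphi(1)\leq\varphi'(1)/2$.
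\end{IEEEproof}

We now compare an arbitrary channel with the constant channel $\sigma$. We claim that for every channel $S$ with positive definite states and average $\sigma$, every $g$ with positive definite values, and every $\tau>0$,
\begin{align}
\pair{\sigma}{\log e^{\tau\gen}g}&\geq\pair{S}{\log g}-\frac{I(S)}{1-e^{-\kappa\tau}},\label{eq:first-half}\\
\pair{S}{\log e^{\tau\gen}g}&\geq\pair{\sigma}{\log g}-\frac{I(S)}{e^{\kappa\tau}-1}.\label{eq:second-half}
\end{align}
If $I(S)=0$, then $S$ is constant and both follow from \eqref{eq:monotone}. Assume then that $I=I(S)>0$.

Let $S^u=e^{u\gen}S$ and $\chi(u)=I(S^u)$. The channel $S^u$ has average $\sigma$ and tends to $\sigma$ as $u\to\infty$. It is never constant, since $e^{u\gen}$ is injective and fixes the constants. By differentiation and Lemma \ref{lem:mlsi},
\begin{equation}
-\chi'(u)=J(S^u)\geq\kappa\chi(u)>0.
\label{eq:decay}
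\end{equation}
So $\chi$ decreases strictly from $I$ to $0$, and we can use it as a variable of integration. Put $\beta=\kappa\tau/2$ and $b=I/\sinh^2\beta$, and define
\begin{equation*}
v(u)=\sqrt{\frac{\chi(u)}{\chi(u)+b}},\qquad r(u)=\int_0^uv(s)\,ds.
\end{equation*}
By \eqref{eq:decay},
\begin{equation}
r(\infty)\leq\int_0^I\sqrt{\frac{\chi}{\chi+b}}\,\frac{d\chi}{\kappa\chi}=\frac2\kappa\arsinh\sqrt{I/b}=\tau.
\label{eq:time}
\end{equation}
Also $\int_0^I(v+1/v)\,d\chi=2\sqrt{I(I+b)}=2I\coth\beta$, and therefore
\begin{equation}
\int_0^I\frac{(1+v)^2}{4v}\,d\chi=\frac{I}{1-e^{-\kappa\tau}},\qquad
\int_0^I\frac{(1-v)^2}{4v}\,d\chi=\frac{I}{e^{\kappa\tau}-1}.
\label{eq:cost}
\end{equation}

To prove \eqref{eq:first-half}, let $g^u=e^{r(u)\gen}g$ and $\Phi(u)=\pair{S^u}{\log g^u}$. Lemma \ref{lem:sv} with $\lambda=1/v$ gives
\begin{equation*}
\Phi'(u)=v\pair{S^u}{\Dlog_{g^u}[\gen g^u]}+\pair{\gen S^u}{\log g^u}\geq-\frac{(1+v)^2}{4v}J(S^u).
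\end{equation*}
Integrating with \eqref{eq:decay} and \eqref{eq:cost}, we get $\Phi(\infty)\geq\Phi(0)-I/(1-e^{-\kappa\tau})$. Here $\Phi(0)=\pair{S}{\log g}$, while $\Phi(\infty)\leq\pair{\sigma}{\log e^{\tau\gen}g}$ by \eqref{eq:monotone} and \eqref{eq:time}.

To prove \eqref{eq:second-half}, let instead $g^u=e^{(\tau-r(u))\gen}g$, which has positive definite values by \eqref{eq:time}, and define $\Phi$ as before. Lemma \ref{lem:sv} with $\lambda=-1/v$ gives
\begin{equation*}
\Phi'(u)=-v\pair{S^u}{\Dlog_{g^u}[\gen g^u]}+\pair{\gen S^u}{\log g^u}\leq\frac{(1-v)^2}{4v}J(S^u).
\end{equation*}
Hence $\Phi(0)\geq\Phi(\infty)-I/(e^{\kappa\tau}-1)$. Now $\Phi(0)=\pair{S}{\log e^{\tau\gen}g}$, and $\Phi(\infty)\geq\pair{\sigma}{\log g}$ by \eqref{eq:monotone}.

It remains to combine the two inequalities. In both cases of the theorem, $\theta^2=t^\kappa$. For $a\in(\theta^2,1)$, write $T_t=e^{\tau_2\gen}e^{\tau_1\gen}$ with $e^{-\kappa\tau_1}=a$ and $e^{-\kappa\tau_2}=\theta^2/a$. Apply \eqref{eq:second-half} to $S$ and $g=e^{\tau_1\gen}f$ with time $\tau_2$, and then \eqref{eq:first-half} to $S'$ and $g=f$ with time $\tau_1$. This yields
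\begin{equation*}
\pair{S}{\log T_tf}\geq\pair{S'}{\log f}-\frac{\theta^2I(S)}{a-\theta^2}-\frac{I(S')}{1-a}.
\end{equation*}
The infimum over $a$ of the sum of the two fractions is $(\theta\sqrt{I(S)}+\sqrt{I(S')})^2/(1-\theta^2)$, which proves the theorem.

\section{Proof of Theorem \ref{th:types}}
\label{app:types}
We begin with the upper bounds. If $Q$ has a negative eigenvalue, there is a real function $\varphi$ on $\mathcal{A}$ such that $b_n=-\sum_{a,a'}Q_n(a,a')\varphi(a)\varphi(a')$ tends to a positive limit. For large $n$, the vectors
\begin{equation*}
\bigl(\sqrt{nb_n},\varphi(x_1),\ldots,\varphi(x_n)\bigr)
\end{equation*}
are orthogonal on pairs with joint composition $Q_n$, and they have squared norm $O(n)$. After normalization they form a compatible channel in dimension $n+1$. Taking the first basis vector as the handle shows that $\vartheta(G_n)=O(1)$.

For the lower bound, let $S$ be compatible with $G_n$. For a pair of sequences, let $V(a,b)$ be the number of positions in which they read $(a,b)$; we call $V$ their count matrix. Let $k(V)$ be the average of $\Tr\sqrt{S_{\bm{x}}}\sqrt{S_{\bm{y}}}$ over the pairs of vertices with count matrix $V$. Then $k(nQ_n)=0$. We first show that $k$ varies slowly.

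\begin{lemma}
\label{lem:switch}
Let $a\neq a'$ and $b\neq b'$, and let $s\geq 1$ be an integer. Let $V$ be the count matrix of a pair of vertices, with all four entries at $(a,b)$, $(a',b')$, $(a,b')$, $(a',b)$ at least $s$. Obtain $V'$ by adding an integer $r$ to the first two of these entries and subtracting it from the other two, where $|r|\leq s/2$. Then
\begin{equation*}
|k(V')-k(V)|\leq C\,\frac{|r|+1}{s}
\end{equation*}
for an absolute constant $C$.
\end{lemma}
\begin{IEEEproof}
Fix the last $n-4s$ symbols of two sequences so that their count matrix is $V$ with each of the four entries decreased by $s$. For subsets $A,B$ of size $2s$ of the first $4s$ positions, let $\bm{x}_A$ read $a$ on $A$ and $a'$ on the other $2s$ positions. Define $\bm{y}_B$ in the same way with $b$ and $b'$. The pair $(\bm{x}_A,\bm{y}_B)$ has count matrix $V'$ exactly when $|A\cap B|=s+r$.

Let $M_r$ be the operator that maps a function of $B$ to the function of $A$ given by its average over the sets $B$ with $|A\cap B|=s+r$. Permutations of the positions act transitively on the pairs with a given count matrix. Hence $k(V')$ is the average, over all permutations $\pi$, of $\langle\xi,M_r\xi'\rangle$. Here $\xi_A=\sqrt{S_{\pi\bm{x}_A}}$ and $\xi'_B=\sqrt{S_{\pi\bm{y}_B}}$ are unit vectors for the trace inner product averaged over sets. The same holds for $k(V)$ with $M_0$. It is therefore enough to prove that $M_r$ has norm $O((|r|+1)/s)$ on functions with zero mean, for all $|r|\leq s/2$.

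Label the first $4s$ positions as $p_1,\ldots,p_{2s},p'_1,\ldots,p'_{2s}$, and let $\eta_i(B)=1_B(p_i)-1_B(p'_i)$. Under permutations of these positions, the functions of $B$ split into pairwise inequivalent irreducible subspaces, indexed by $j=0,\ldots,2s$, and the $j$-th one contains $\eta_1\cdots\eta_j$ (see, e.g., \cite{filmus-2016}). The operator $M_r$ commutes with the permutations, so it acts on the $j$-th subspace as a scalar $\mu_j$. Evaluating at $A=\{p_1,\ldots,p_{2s}\}$ gives
\begin{equation*}
\mu_j=\EE[\eta_1\cdots\eta_j],
\end{equation*}
where $B$ consists of a uniform $(s+r)$-subset of the $p_i$ and an independent uniform $(s-r)$-subset of the $p'_i$.

Let $i\leq s/4$ and condition on the intersection of $B$ with the first $i$ pairs. Then $p_{i+1}$ and $p'_{i+1}$ belong to $B$ independently, each with probability at least $1/8$. With $\beta=63/64$, it follows that
\begin{equation*}
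\EE|\eta_1\cdots\eta_j|\leq\beta^{\min(j,s/4)}.
\end{equation*}
This gives $|\mu_j|\leq\beta^{s/4}=O(1/s)$ for $j>s$. For $1\leq j\leq s$ we use the fact that the $\eta_i$ are exchangeable and have sum $2r$:
\begin{equation*}
|\mu_j|=\Bigl|\EE\Bigl[\eta_1\cdots\eta_{j-1}\,\frac{2r-\sum_{i<j}\eta_i}{2s-j+1}\Bigr]\Bigr|\leq\frac{2|r|+j}{s}\,\beta^{\min(j-1,s/4)}.
\end{equation*}
The product $j\beta^{\min(j-1,s/4)}$ is bounded by an absolute constant for $j\leq s$, which proves the lemma.
\end{IEEEproof}

Fix $\varepsilon\in(0,1/2)$ and $t'\in(t,1)$, and let $\ell=\lceil n^{1/2+\varepsilon}\rceil$ and $\gamma=\frac12\min_{a,b}Q(a,b)$. For large $n$ we have $Q_n(a,b)\geq\gamma$ and $Q_n(a,b)\geq(1-t')P_n(a)P_n(b)$ for all $a,b$. None of the constants implied below depends on $S$.

Let $V$ be the count matrix of a pair of vertices, and suppose that
\begin{equation}
\sum_{a,b}|V(a,b)-nQ_n(a,b)|\leq2\ell.
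\label{eq:near}
\end{equation}
The matrix $V-nQ_n$ has zero row and column sums. Fix a symbol $o\in\mathcal{A}$. We can pass from $nQ_n$ to $V$ by making one move of Lemma \ref{lem:switch} for each pair $a,b\neq o$, with $a'=b'=o$ and $r=V(a,b)-nQ_n(a,b)$. All the intermediate entries are at least $\gamma n-2\ell$. For large $n$ the lemma therefore applies with $s=\lfloor\gamma n/2\rfloor$, and we obtain
\begin{equation}
k(V)=O(\ell/n)\quad\text{whenever \eqref{eq:near} holds.}
\label{eq:small}
\end{equation}

We now move to a product space. Let $m=n-\ell$. For each $\bm{u}\in\mathcal{A}^m$ choose a vertex $\bar{\bm{u}}$ with prefix $\bm{u}$ if one exists, and an arbitrary vertex otherwise. Let $(\bm{X},\bm{Y})$ have distribution $Q_n^m$. Each entry of its count matrix has mean $mQ_n(a,b)\leq nQ_n(a,b)-\gamma\ell$. By Hoeffding's inequality, the count matrix is entrywise at most $nQ_n$ except with probability at most $|\mathcal{A}|^2e^{-2\gamma^2\ell^2/n}=o(\ell/n)$.

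Outside this exceptional event, both $\bm{X}$ and $\bm{Y}$ are prefixes of vertices. Moreover, both $nQ_n$ and the count matrix of $(\bar{\bm{X}},\bar{\bm{Y}})$ are obtained from the count matrix of $(\bm{X},\bm{Y})$ by adding a non-negative matrix with total $\ell$. Hence the count matrix of $(\bar{\bm{X}},\bar{\bm{Y}})$ satisfies \eqref{eq:near}. If $\pi$ is an independent uniform permutation of the $n$ positions, \eqref{eq:small} gives
\begin{equation}
\EE\Tr\sqrt{S_{\pi\bar{\bm{X}}}}\sqrt{S_{\pi\bar{\bm{Y}}}}=O(\ell/n).
\label{eq:upper-overlap}
\end{equation}

For fixed $\pi$, let $I_\pi$ be the Holevo information of the channel $\bm{u}\mapsto S_{\pi\bar{\bm{u}}}$ under $P_n^m$. Let $\sigma$ be the average state of $S$ under $U$. Since $\pi\bar{\bm{X}}$ is a uniform vertex,
\begin{equation*}
\EE\,I_\pi\leq\EE\,D(S_{\pi\bar{\bm{X}}}\|\sigma)=I(U,S).
\end{equation*}
We apply Theorem \ref{th:overlap} for each $\pi$, with $\theta=\sqrt{t'}$, and then Jensen's inequality. Comparison with \eqref{eq:upper-overlap} gives
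\begin{equation*}
\exp\Bigl(-\frac{1+\sqrt{t'}}{1-\sqrt{t'}}\,I(U,S)\Bigr)=O\bigl(n^{-1/2+\varepsilon}\bigr),
\end{equation*}
uniformly over the compatible channels $S$. Taking logarithms, and letting first $n\to\infty$ and then $\varepsilon\to0$ and $t'\to t$, proves \eqref{eq:types}.

\begin{thebibliography}{99}

\bibitem{dalai-2013}
M.~Dalai, ``Lower bounds on the probability of error for classical and classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, 2013.

\bibitem{lovasz-1979}
L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, 1979.

\bibitem{dalai-winter}
M.~Dalai and A.~Winter, ``Constant compositions in the sphere packing bound for classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017; arXiv:1509.00715.

\bibitem{marton-1993}
K.~Marton, ``On the Shannon capacity of probabilistic graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~57, 1993.

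\bibitem{duan-winter}
R.~Duan and A.~Winter, ``No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016.

\bibitem{mghirbi-douglas}
N.~Mghirbi and S.~Douglas, ``The Lov\'asz number is not alone: a continuum of R\'enyi points in the entanglement-assisted spectrum of graphs,'' arXiv:2610.20775, 2026.

\bibitem{theta-gap}
``Entanglement-assisted Shannon capacity can be smaller than the Lov\'asz theta function,'' arXiv:2612.15316, 2026.

\bibitem{korner-1973}
J.~K\"orner, ``Coding of an information source having ambiguous alphabet and the entropy of graphs,'' in \emph{Trans. 6th Prague Conf. on Information Theory}, 1973.

\bibitem{frankl-rodl}
P.~Frankl and V.~R\"odl, ``Forbidden intersections,'' \emph{Trans. Amer. Math. Soc.}, vol.~300, 1987.

\bibitem{kms-1998}
D.~Karger, R.~Motwani, and M.~Sudan, ``Approximate graph coloring by semidefinite programming,'' \emph{J. ACM}, vol.~45, no.~2, 1998.

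\bibitem{briet-2015}
J.~Bri\"et, H.~Buhrman, D.~Leung, T.~Piovesan, and F.~Speelman, ``Round elimination in exact communication complexity,'' in \emph{Proc. TQC}, 2015.

\bibitem{borell-1982}
C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.

\bibitem{mos-2013}
E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{bdr-2020}
S.~Beigi, N.~Datta, and C.~Rouz\'e, ``Quantum reverse hypercontractivity: its tensorization and application to strong converses,'' \emph{Commun. Math. Phys.}, vol.~376, 2020.

\bibitem{bardet-rouze}
I.~Bardet and C.~Rouz\'e, ``Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates,'' \emph{Ann. Henri Poincar\'e}, vol.~23, 2022.

\bibitem{kamath-2015}
S.~Kamath, ``Reverse hypercontractivity using information measures,'' in \emph{Proc. Allerton Conf.}, 2015.

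\bibitem{morss-2006}
E.~Mossel, R.~O'Donnell, O.~Regev, J.~E.~Steif, and B.~Sudakov, ``Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality,'' \emph{Israel J. Math.}, vol.~154, 2006.

\bibitem{haemers-1979}
W.~Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{araki-1990}
H.~Araki, ``On an inequality of Lieb and Thirring,'' \emph{Lett. Math. Phys.}, vol.~19, 1990.

\bibitem{cubitt-2014}
T.~Cubitt, L.~Man\v{c}inska, D.~E.~Roberson, S.~Severini, D.~Stahlke, and A.~Winter, ``Bounds on entanglement-assisted source-channel coding via the Lov\'asz $\vartheta$ number and its variants,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{chen-tropp}
R.~Y.~Chen and J.~A.~Tropp, ``Subadditivity of matrix $\varphi$-entropy and concentration of random matrices,'' \emph{Electron. J. Probab.}, vol.~19, 2014.

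\bibitem{gjl-2020}
L.~Gao, M.~Junge, and N.~LaRacuente, ``Fisher information and logarithmic Sobolev inequality for matrix-valued functions,'' \emph{Ann. Henri Poincar\'e}, vol.~21, 2020.

\bibitem{filmus-2016}
Y.~Filmus, ``An orthogonal basis for functions over a slice of the Boolean hypercube,'' \emph{Electron. J. Combin.}, vol.~23, no.~1, 2016.

\end{thebibliography}

\end{document}
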